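\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}

\title{At Most One State at a Time: Almost Sure Stabilization\\
of Stabilizable Linear Systems by a Constant Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In randomized sparse feedback, a constant gain acts on a random subset of the
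state coordinates. Bernoulli sampling keeps the average number of active
sensors small, but occasionally activates all of them. This paper asks what a
memoryless controller can do if two coordinates are \emph{never} read in the
same step. Suppose that, independently at each step, either one coordinate or
nothing is read, each outcome having a fixed positive probability. We prove
that every stabilizable discrete-time linear system then admits a constant gain
that makes it almost surely exponentially stable. If the system is
controllable, the state reaches zero in finite time. For almost every system of
dimension $n$, we prove two extensions: (1) finite-time convergence is
achievable under every i.i.d.\ sampling rule that reads each coordinate with
positive probability, and (2) under one-at-a-time reading, it is achievable
with a prescribed set of gain entries if and only if that set has at least $n$
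elements. All gains are obtained by solving linear equations. Mean-square
stability is impossible in general under independent one-at-a-time reading, but
a periodic schedule recovers it. These are feasibility results: the schedules
behind them can be exponentially long, or longer, in $n$.
\end{abstract}

\section{Introduction}
A state feedback $u=Kx$ adds up contributions from all state coordinates, and
its stabilizing effect usually depends on cancellations among them. It
therefore seems important that the coordinates be measured at the same instant.
When sensors share one channel, the usual remedy is to give the controller a
memory, such as an observer.

Hadach, El Hammouti, Bergou and Saoud \cite{hadach} recently studied a
controller without memory. Each coordinate is read according to its own coin
flip, unread coordinates are replaced by zero, and a constant gain is applied.
For plants $(A,B)$ with $\|(I-B(B^\top B)^{-1}B^\top)A\|<1$, they compute
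sampling probabilities that guarantee asymptotic mean-square stability (AMSS),
and they deduce almost sure stability from it. Their budget bounds only the
\emph{expected} number of active sensors.

In this paper we keep their controller and impose the smallest possible hard
budget: at most one active sensor per step. With a single input, the designer
then chooses just $n$ numbers $g_1,\dots,g_n$, and applies $u=g_ix_i$ whenever
coordinate $i$ happens to be read. We show that, for almost sure stability,
this restriction excludes no stabilizable plant. The idea is to spend the
numbers one after another, each removing one dimension from the range of a
product of closed-loop matrices. Appendix A contains the proofs, and Appendix B
constructs plants on which round-robin reading fails.

The contributions are the following.
\begin{itemize}
\item \textbf{Stabilizability is the only obstruction.} Under i.i.d.\ reading
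in which each single coordinate, and the idle step, has positive probability, a
constant gain achieves almost sure exponential stability if and only if $(A,B)$
is stabilizable (Theorems \ref{thm:word} and \ref{thm:random}). No norm or
genericity condition is needed.
\item \textbf{Extension to arbitrary sampling rules.} For almost every plant,
each i.i.d.\ rule that reads every coordinate with positive probability admits
a constant gain with almost sure finite-time convergence (Theorem
\ref{thm:any}). This includes reading exactly one uniformly random coordinate.
\item \textbf{The exact number of gain entries.} For almost every plant, any
$n$ prescribed entries of the gain suffice for finite-time convergence under
one-at-a-time reading. Fewer do not suffice under any rule (Theorem
\ref{thm:count}).
\end{itemize}

\section{Related work}
\textbf{Random and scheduled access.} The model is that of \cite{hadach}.
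Baillieul and Kong \cite{bk} study controllability and observability when one
random channel is active per step. They also observe, for input channels, the
moment obstruction recalled in Remark \ref{rem:moment}. Hristu \cite{hristu}
searches numerically for a constant gain suited to a given periodic
communication sequence. Zhang and Hristu-Varsakelis \cite{zhang} co-design such
a sequence with an observer-based controller. We are not aware of an earlier
existence theorem covering all stabilizable plants with a constant gain, no
memory and at most one coordinate per step.

\noindent\textbf{Time-varying memoryless feedback.} The closest results concern
single-input single-output plants under $u(k)=f(k)y(k)$. Under conditions on
the plant, Morse, Anderson and Wolovich \cite{maw} obtain deadbeat control,
Aeyels and Willems \cite{aw} assign poles with period $n+1$, and Artstein and
Weiss \cite{artstein} characterize nullification. Anderson and Moore \cite{am}
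showed that time variation also helps in decentralized control. In these works
a new gain value may be chosen at every step of the design horizon. Here a
sensor must reuse the same value whenever it is read, and Theorem
\ref{thm:count} shows that, with one input, no parameter is left to spare.

\noindent\textbf{Static output feedback.} For a generic plant with $m$ inputs
and $p$ outputs, a real static gain assigns all poles if $mp>n$ \cite{wang}.
When $mp=n$ and $m,p$ are even, this fails on an open set of plants \cite{eg}.
Our objective is different, namely a vanishing product. Reading one sensor at a
time attains it at $mp=n$, through linear equations only.

\noindent\textbf{Matrix mortality.} Lowering the rank of a product $W$ by
passing to $WXW$ is a standard device in the study of vanishing matrix products
\cite{as}, and the nested words that result are those of Zimin \cite{zimin}. We
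borrow this device. In our problem the matrices are not given in advance, and
the issue is to ensure that a sensor with an unspent gain can always lower the
rank again.

\section{Preliminaries}
\subsection{Mathematical Notations}
We write $[n]=\{1,\dots,n\}$, $e_i$ for the standard basis vectors, $\mathbf 1$
for the all-ones vector, $\|\cdot\|$ for the Euclidean and spectral norms, and
$\rho$ for the spectral radius. A vector is \emph{supported in} $J\subseteq[n]$
if its entries outside $J$ vanish. For $S\subseteq[n]$, let
$D_S=\sum_{i\in S}e_ie_i^\top$. ``Almost every'' refers to Lebesgue measure.

Let $A\in\R^{n\times n}$ and $B=[b_1,\dots,b_m]\in\R^{n\times m}$. The reachable
subspace is
\[
\cR=\operatorname{span}\{A^tb_a: 0\le t<n,\ a\in[m]\}.
\]
It is $A$-invariant. The pair is controllable if $\cR=\R^n$, and stabilizable
if the map induced by $A$ on $\R^n/\cR$ has spectral radius less than one.

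\subsection{Randomized Sparsification Strategies}
A \emph{sparsifier} is an i.i.d.\ sequence of random sets $S(k)\subseteq[n]$,
which list the coordinates read at time $k$. Its \emph{support} $\cF$ is the
family of sets that have positive probability. With a constant gain
$G\in\R^{m\times n}$, the plant $x(k+1)=Ax(k)+Bu(k)$ becomes
\begin{equation}\label{eq:loop}
x(k+1)=A_{S(k)}x(k),\qquad A_S:=A+BGD_S .
\end{equation}
We abbreviate $A_{\{i\}}$ to $A_i$. An idle step gives $A_\emptyset=A$. In
\cite{hadach}, a coordinate that is read is divided by $p_i=\Pr(i\in S(k))$
before a gain $K$ is applied. This is \eqref{eq:loop} with
$K=G\Diag(p_1,\dots,p_n)$.

A \emph{word} over $\cF$ is a nonempty finite sequence $w=(S_1,\dots,S_\ell)$ of
members of $\cF$. Its product is $\Phi(w)=A_{S_\ell}\cdots A_{S_1}$.

\begin{definition}
System \eqref{eq:loop} is \emph{almost surely exponentially stable} (ASES) if
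there is $\mu\in(0,1)$ such that $\mu^{-k}x(k)\to0$ almost surely for every
$x(0)$. It is AMSS if $\E\|x(k)\|^2\to0$ for every $x(0)$. The gain $G$ is
\emph{deadbeat for} $\cF$ if $\Phi(w)=0$ for some word $w$ over $\cF$.
\end{definition}

\subsection{From One Word to Almost Sure Stability}
The following routine lemma reduces stabilization to an algebraic question.

\begin{lemma}\label{lem:word}
Let $(A,B)$ be stabilizable. Suppose that a word $w=(S_1,\dots,S_\ell)$ over the
support of the sparsifier satisfies $\Phi(w)\cR=\{0\}$. Then \eqref{eq:loop} is
ASES, and there are $\alpha\in(0,1]$, $\beta\in(0,1)$ and $c>0$ such that
\begin{equation}\label{eq:moment}
\E\|x(k)\|^\alpha\le c\,\beta^k\|x(0)\|^\alpha\qquad(k\ge0).
\end{equation}
Both properties persist under sufficiently small perturbations of $A$, $B$ and
$G$. If $\Phi(w)=0$, the expected time to reach $x=0$ is at most $\ell/\pi$,
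where $\pi=\prod_j\Pr(S(0)=S_j)$.
\end{lemma}

If no word has zero product, then initial states outside a countable union of
proper subspaces never reach zero. Being deadbeat is therefore equivalent to
almost sure finite-time convergence from every initial state.

\section{Problem Formulation}
For Bernoulli sparsifiers, Lemma \ref{lem:word} is easy to apply. Choose $G$ so
that $A+BG$ is nilpotent on $\cR$, and wait until the full state is read $n$
times in a row. This relies on precisely the events that a limited channel
cannot deliver. We therefore call a sparsifier \emph{one-at-a-time} if
$|S(k)|\le1$ always, and ask the following.

\begin{tcolorbox}[colback=gray!15,colframe=black,boxrule=0.5pt]
\begin{problem}\label{prob:one}
Which pairs $(A,B)$ can be made ASES by a constant gain under a one-at-a-time
sparsifier?
\end{problem}
\end{tcolorbox}

\section{Main Results}
The obvious candidate for the word in Lemma \ref{lem:word} is a repeated round
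robin. It fails on an open set of plants, whatever the order.

\begin{proposition}\label{prop:rr}
For every $n\ge3$ there is a nonempty open set of single-input pairs $(A,B)$
such that $\rho(A_{i_n}\cdots A_{i_1})>1$ for every real gain $G$ and every
ordering $i_1,\dots,i_n$ of $[n]$.
\end{proposition}

Nested words, in contrast, work for every plant.

\begin{theorem}\label{thm:word}
Let $(A,B)$ be any pair, and let $r=\dim A^n\cR\le n$. Algorithm \ref{alg:one}
returns a gain $G$ and a word $w$ over $\{\emptyset,\{1\},\dots,\{n\}\}$ such
that
\[
\Phi(w)\cR=\{0\}.
\]
The gain has at most $r$ nonzero entries, at most one in each column. The word
has length less than $2n\,(r+1)!$.
\end{theorem}

\begin{algorithm}[ht]
\caption{Compute a gain and a word for an arbitrary pair}\label{alg:one}
\textbf{Input}: Matrices $A$ and $B$.\\
\textbf{Output}: A gain $G$ and a product $W=\Phi(w)$ with $W\cR=\{0\}$.
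\begin{algorithmic}[1]
\STATE Set $G=0$, $J=\emptyset$, $W=A^n$.
\WHILE{$\cU:=W\cR\ne\{0\}$}
\STATE Choose $0\le t<n$ and $a\in[m]$ with $v:=WA^tb_a\ne0$. Set $M=WA^{t+1}$.
\IF{$M$ is not injective on $\cU$}
\STATE Replace $W$ by $MW$.
\ELSE
\STATE Solve $My=v$ for $y\in\cU$. Choose $i\notin J$ with $y_i\ne0$.
\STATE Set $G_{ai}=-1/y_i$ and $\cH=\{x\in\cU:x_i=0\}$.
\STATE Choose $1\le q\le\dim\cU$ such that $M^q\cH$ has no nonzero vector
supported in $J\cup\{i\}$.
\STATE Replace $W$ by $M^{q-1}WA^tA_iW$, and $J$ by $J\cup\{i\}$.
\ENDIF
\ENDWHILE
\STATE \textbf{Return} $G$ and $W$.
\end{algorithmic}
\end{algorithm}

In the algorithm, $J$ lists the sensors whose gains are already fixed, and
$\cU$ is the part of the reachable subspace that survives the current word.
Each new gain entry removes one dimension from $\cU$. The danger is that the
survivors become invisible to all the remaining sensors. The choice of $q$
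prevents this, and the Cayley--Hamilton theorem guarantees that a suitable $q$
exists. This leads to the answer to Problem \ref{prob:one}.

\begin{theorem}\label{thm:random}
Consider a sparsifier whose support contains the empty set and every singleton.
Some constant gain makes \eqref{eq:loop} ASES if and only if $(A,B)$ is
stabilizable. In that case:
\begin{enumerate}
\item The gain of Theorem \ref{thm:word} works for all such sparsifiers. For
each of them, ASES and \eqref{eq:moment} hold and persist under sufficiently
small perturbations of $A$, $B$ and $G$.
\item If $(A,B)$ is controllable, the state reaches zero in finite expected
time.
\item If $A$ is singular or $(A,B)$ is not controllable, the same conclusions
hold without the empty set in the support.
\end{enumerate}
\end{theorem}

Each column of $G$ has at most one nonzero entry. Under one-at-a-time reading,
each step thus involves at most one sensor, one multiplication and one
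actuator.

\begin{remark}\label{rem:moment}
No fixed moment order can replace $\alpha$ in \eqref{eq:moment}; compare
\cite{bk}. Let $n\ge2$, $A=\lambda I$ and $B=I$. A one-at-a-time sparsifier has
$p_i\le1/n$ for some $i$. From $x(0)=e_i$, the input is zero until coordinate
$i$ is read. Hence
$\E\|x(k)\|^\alpha\ge\big(|\lambda|^\alpha(1-1/n)\big)^k$ for every gain and
every $\alpha>0$. In particular, AMSS is impossible when
$\lambda^2\ge n/(n-1)$.
\end{remark}

This obstruction comes from independence in time, and disappears with it.

\begin{corollary}\label{cor:periodic}
For every stabilizable pair and every $\varepsilon>0$, the gain of Theorem
\ref{thm:word} is exponentially stabilizing under a periodic schedule with
$|S(k)|\le1$. With a uniformly random starting phase, this schedule gives AMSS
and can be chosen so that $\E|S(k)|<\varepsilon$.
\end{corollary}

\subsection{Arbitrary sparsifiers and prescribed gain entries}
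A network may forbid idle steps, deliver coordinates in groups, or connect only
certain sensors to certain actuators. This raises a second question.

\begin{tcolorbox}[colback=gray!15,colframe=black,boxrule=0.5pt]
\begin{problem}
For a typical plant, which supports $\cF$, and which sets of adjustable entries
of $G$, admit a deadbeat gain?
\end{problem}
\end{tcolorbox}

Algorithm \ref{alg:two} treats both parts. It takes sets $S_1,\dots,S_h$ and
groups $E_1,\dots,E_h$ of entries of $G$, whose sizes $d_j=|E_j|\ge1$ add up to
$n$. We use it in two configurations.
\begin{itemize}
\item \emph{Row type.} The sets $T_j=S_j\setminus(S_1\cup\dots\cup S_{j-1})$
partition $[n]$, and $E_j=\{1\}\times T_j$.
\item \emph{Column type.} $S_j=\{i_j\}$ for distinct indices $i_j$, and
$E_j=V_j\times\{i_j\}$ with $V_j\subseteq[m]$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Compute a deadbeat gain for a generic pair}\label{alg:two}
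\textbf{Input}: Matrices $A,B$ and a configuration of row or column type.\\
\textbf{Output}: A gain $G$ and a product $W_h=0$.
\begin{algorithmic}[1]
\STATE Set $G=0$, $W_0=I$, $\delta=0$.
\FOR{$j=1,\dots,h$}
\STATE Choose the entries $E_j$ of $G$ so that the coefficients of
$z^{\delta},\dots,z^{\delta+d_j-1}$ in $\det(zI-W_{j-1}A_{S_j})$ vanish.
\STATE Set $W_j=(W_{j-1}A_{S_j})^{d_j}W_{j-1}$, and increase $\delta$ by $d_j$.
\ENDFOR
\STATE \textbf{Return} $G$ and $W_h$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:generic}
In either configuration, line 3 of Algorithm \ref{alg:two} is a square linear
system. For all $(A,B)$ outside a proper algebraic subset, these $h$ systems
are nonsingular and $W_h=0$. The corresponding word has length
$\prod_j(d_j+1)-1\le2^n-1$.
\end{proposition}

For $S_1=[n]$, the row type is the classical deadbeat design. For
$S_j=\{j\}$, it produces the Zimin word $1,2,1,3,1,2,1,4,\dots$, and each gain
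entry solves one scalar linear equation.

\begin{theorem}\label{thm:any}
For almost every $(A,B)$, every family $\cF$ whose union is $[n]$ admits a
deadbeat gain, with a word of length at most $2^n-1$. For almost every
single-input pair, no other family admits one.
\end{theorem}

For instance, if exactly $s$ uniformly chosen coordinates are read per step,
the word can be taken of length at most $(s+1)^{\lceil n/s\rceil}-1$.

\begin{theorem}\label{thm:count}
Let $E\subseteq[m]\times[n]$, and consider gains that vanish outside $E$.
\begin{enumerate}
\item If $|E|\ge n$, then for almost every $(A,B)$ one such gain is deadbeat for
$\{\{1\},\dots,\{n\}\}$. Its word reads only coordinates whose columns meet $E$.
\item If $|E|<n$, then for every $B$ and almost every $A$, no such gain is
deadbeat for any family.
\end{enumerate}
\end{theorem}

Thus the bound of $n$ nonzero entries in Theorem \ref{thm:word} is optimal for
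almost every plant. Moreover, for almost every plant with $m$ inputs,
finite-time convergence requires exactly $\lceil n/m\rceil$ installed sensors,
and any choice of that many coordinates will do.

\section{Numerical Results}
The following computations are exact and can be checked by hand.

\subsection{Three unstable modes and one input}
Take $A=\Diag(2,3,4)$ and $B=(1,1,1)^\top$. The plant is not detectable from any
single coordinate. With $G=(-2,\,-9,\,-128/7)$,
\[
A_1=\begin{bmatrix}0&0&0\\-2&3&0\\-2&0&4\end{bmatrix},\quad
A_2=\begin{bmatrix}2&-9&0\\0&-6&0\\0&-9&4\end{bmatrix},\quad
A_1A_2A_1=e_3\,(4,\,-54,\,64).
\]
Since $(4,-54,64)A_3e_3=256+14\,(-128/7)=0$, the word $1,2,1,3,1,2,1$ sends
every state to zero. Under uniform reading of one coordinate per step, Lemma
\ref{lem:word} bounds the expected settling time by $7\cdot3^7$. The state can
become very large in the meantime, so the seven-step schedule is preferable
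when the designer controls the order.

\subsection{A plant that needs sparsification}
Let $A=\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$ and $B=I$, and
require $G$ to be diagonal. The eigenvalues of $A+G$ are real and differ by at
least $4$. Hence no diagonal gain stabilizes the plant when both coordinates
are always read. Now take $G=\Diag(3,-13)$ and $v=(2,1)^\top$. Then
$A_1=vv^\top$ and $v^\top A_2v=0$, so $A_1A_2A_1=0$. Under Bernoulli sampling, a
diagonal gain therefore gives almost sure finite-time convergence for every
$p\in(0,1)$, although none is stabilizing at $p=1$.

\section{Conclusion}
A constant gain that never sees two coordinates together can almost surely
stabilize every stabilizable plant, provided that each single reading and the
idle step have positive probability. For almost every plant, any i.i.d.\ rule
that covers the coordinates will do, and finite-time convergence takes exactly
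$n$ gain entries. Two questions are not settled here. We do not know whether
idle steps can be removed for \emph{every} controllable pair with invertible
$A$; Theorem \ref{thm:any} removes them only for almost every pair. We also do
not know whether words of polynomial length always exist.

\section{Appendix A}
\subsection{Proof of Lemma \ref{lem:word}}
The range of $B$ lies in $\cR$. In an orthonormal basis adapted to $\cR$, we
therefore have
\[
A_S=\begin{bmatrix}P_S&Y_S\\0&Z\end{bmatrix},
\]
where $Z$ does not depend on $S$ and $\rho(Z)<1$. Let $\Gamma\ge1$ bound all
$\|A_S\|$, and choose $\alpha\in(0,1]$ with $(1-\pi)\Gamma^{\alpha\ell}<1$. A
product of $\ell$ consecutive matrices $P_{S(k)}$ vanishes with probability at
least $\pi$, and has norm at most $\Gamma^\ell$. Disjoint blocks of steps are
independent. Hence there are $c_1\ge1$ and $\beta_1\in(0,1)$ with
\[
\E\|P_{S(k-1)}\cdots P_{S(j)}\|^\alpha\le c_1\beta_1^{k-j},\qquad
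\|Z^j\|^\alpha\le c_1\beta_1^j\qquad(0\le j\le k).
\]
The upper right block of $\Phi_k:=A_{S(k-1)}\cdots A_{S(0)}$ is
$\sum_{j<k}P_{S(k-1)}\cdots P_{S(j+1)}Y_{S(j)}Z^j$. Since $t\mapsto t^\alpha$ is
subadditive,
\[
\E\|\Phi_k\|^\alpha\le2c_1\beta_1^k+k\,c_1^2\,\Gamma^\alpha\beta_1^{k-1}
\longrightarrow0 .
\]
Fix $N$ with $\E\|\Phi_N\|^\alpha<1/2$. The left side is a finite sum of
continuous functions of $(A,B,G)$, so the inequality survives small
perturbations. Whenever it holds, independence and submultiplicativity give
$\E\|\Phi_k\|^\alpha\le c\beta^k$ with $\beta=2^{-1/N}$. This proves
\eqref{eq:moment}. If $\beta<\mu^\alpha<1$, the series
$\sum_k\mu^{-\alpha k}\|\Phi_k\|^\alpha$ has finite mean. Its terms then tend to
zero almost surely, which proves ASES.

Finally, each successive block of $\ell$ steps equals $w$ with probability
$\pi$, independently of the others. The first such block ends at expected time
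$\ell/\pi$. \qed

\subsection{Proof of Theorem \ref{thm:word}}
We show that the loop preserves two properties.
\begin{enumerate}
\item[(a)] $W$ is a product of copies of $A$ and of matrices $A_i$ with
$i\in J$. Each column of $G$ in $J$ has one nonzero entry, and the other
columns vanish.
\item[(b)] $\cU=W\cR$ contains no nonzero vector supported in $J$.
\end{enumerate}
Both hold initially. By (a), assigning a column outside $J$ does not change any
factor of $W$. Every $A_S$ maps $\cR$ into itself, so $\cU\subseteq\cR$.

Suppose that $d=\dim\cU\ge1$. The vectors $WA^tb_a$ with $0\le t<n$ span $\cU$,
so line 3 can be executed, and $0\ne v\in\cU$. The matrix $M=WA^{t+1}$ maps $\cR$
into $\cU$, and hence maps $\cU$ into itself.

\emph{Case 1: $M$ is not injective on $\cU$.} The new subspace $MW\cR=M\cU$ is a
proper subspace of $\cU$, and $J$ is unchanged. Thus (a) and (b) persist.

\emph{Case 2: $M$ is a bijection of $\cU$.} There is a unique $y\in\cU$ with
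$My=v$, and $y\ne0$. By (b), $y_i\ne0$ for some $i\notin J$. After line 8 we
have $A_i=A-b_ae_i^\top/y_i$. For $x\in\cU$ this gives
\[
WA^tA_ix=Mx-\frac{x_i}{y_i}\,v=M\Big(x-\frac{x_i}{y_i}\,y\Big).
\]
The map in parentheses projects $\cU$ onto $\cH$, which has dimension $d-1$.
Hence $WA^tA_i\cU=M\cH$, and for every $q\ge1$,
\begin{equation}\label{eq:image}
M^{q-1}WA^tA_iW\,\cR=M^q\cH\subseteq\cU .
\end{equation}

It remains to find $q$. Let $\cL$ be the space of vectors in $\cU$ supported in
$J\cup\{i\}$. By \eqref{eq:image}, line 9 asks for $M^q\cH\cap\cL=\{0\}$.
Property (b) says that $\cL\cap\cH=\{0\}$, so $\dim\cL\le1$. If $\cL=\{0\}$, take
$q=1$. Otherwise $\cL$ is spanned by a vector $\xi\notin\cH$. Let
$N=(M|_{\cU})^{-1}$. The characteristic polynomial of $N$ has a nonzero constant
term. By the Cayley--Hamilton theorem, $\xi$ is therefore a linear combination
of $N\xi,\dots,N^d\xi$. So $N^q\xi\notin\cH$ for some $1\le q\le d$, which means
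that $\xi\notin M^q\cH$. With this $q$, line 10 preserves (a) and (b).

In both cases $\dim\cU$ decreases. It starts at $r$, so the algorithm stops
after at most $r$ passes, with $W\cR=\{0\}$ and $|J|\le r$.

Let $\ell$ and $\ell'$ be the lengths of the word before and after a pass, and
put $q=1$ in Case 1. Then $\ell'=(q+1)\ell+q(t+1)$, so
$\ell'+n\le(d+1)(\ell+n)$. Initially $\ell=n$, and the values of $d$ are
distinct elements of $[r]$. The final length thus satisfies
$\ell+n\le2n\,(r+1)!$. \qed

\subsection{Proof of Theorem \ref{thm:random}}
The class of $x(k)$ in $\R^n/\cR$ does not depend on the inputs. If the pair is
not stabilizable, this class fails to converge to zero for some $x(0)$, and no
gain gives ASES.

If the pair is stabilizable, Theorem \ref{thm:word} and Lemma \ref{lem:word}
give item 1. If it is controllable, then $\Phi(w)=0$, which gives item 2. Under
the hypothesis of item 3 we have $r<n$, so some column $i$ of $G$ vanishes.
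Then $A_i=A$, and we may replace each $\emptyset$ in $w$ by $\{i\}$. \qed

\subsection{Proof of Corollary \ref{cor:periodic}}
Let $w$ be the word of Theorem \ref{thm:word}, of length $\ell$. Append idle
steps until the length $L$ exceeds $\ell/\varepsilon$, and repeat the result
periodically. In the basis used for Lemma \ref{lem:word}, the product over one
period is block triangular with diagonal blocks $0$ and $Z^L$. Its spectral
radius is less than one, so the state decays exponentially from each of the $L$
starting phases. Averaging over the phases gives AMSS and
$\E|S(k)|\le\ell/L<\varepsilon$. \qed

\subsection{Proof of Proposition \ref{prop:generic}}
\emph{Linearity.} Let $\theta\in\R^{d_j}$ list the entries $E_j$. They do not
occur in $A_{S_1},\dots,A_{S_{j-1}}$. In $A_{S_j}$ they contribute a term
$uv^\top$, where one of the vectors $u,v$ is fixed and the other is linear in
$\theta$. The identity
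$\det(X-uv^\top)=\det X-v^\top\operatorname{adj}(X)u$ then shows that
$\det(zI-W_{j-1}A_{S_j})$ is affine in $\theta$. So line 3 consists of $d_j$
linear equations in $d_j$ unknowns.

\emph{Rank and length.} Let $\delta=d_1+\dots+d_{j-1}$, and suppose that
$\rank W_{j-1}\le n-\delta$. Choose a subspace $\cU$ of dimension $n-\delta$
that contains the range of $W_{j-1}$. The matrix $P=W_{j-1}A_{S_j}$ maps $\R^n$
into $\cU$, so
\[
\det(zI-P)=z^\delta\det(zI-P|_{\cU}).
\]
If line 3 is satisfied, zero is an eigenvalue of $P|_{\cU}$ of algebraic
multiplicity at least $d_j$. The kernel of $(P|_{\cU})^{d_j}$ then has dimension
at least $d_j$, and so $\rank W_j\le n-\delta-d_j$. By induction, $W_h=0$
whenever all the systems are solved. The lengths $\ell_j$ of the words satisfy
$\ell_0=0$ and $\ell_j+1=(d_j+1)(\ell_{j-1}+1)$. Since $d_j+1\le2^{d_j}$, the
claim on the length follows.

\emph{Reduction to one example.} Let $\Delta_j$ be the determinant of the $j$th
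system. By Cramer's rule, it is a polynomial in the entries of $A,B$ and in
$1/\Delta_1,\dots,1/\Delta_{j-1}$. The pairs for which all $h$ systems are
nonsingular thus form a Zariski open set. It suffices to show that this set is
not empty.

For the row type only $b_1$ is used, so we may assume $m=1$. For the column
type, fix a partition $T_1,\dots,T_h$ of $[n]$ with $|T_j|=d_j$, and replace the
reading $e_{i_j}^\top x$ by $\sum_{i\in T_j}x_i$. These $h$ functionals are
linearly independent. A change of basis turns them back into the coordinates
$i_1,\dots,i_h$ and preserves all characteristic polynomials. An example for the
modified readings is therefore enough. In both types, stage $j$ now reads only
coordinates in $T_1\cup\dots\cup T_j$.

\emph{The example.} Take $A=\Diag(\lambda_1,\dots,\lambda_n)$ with all
$\lambda_i>0$, and let $B_i$ denote row $i$ of $B$. We choose the data
$(\lambda_i,B_i)$ for $i\in T_1$, then for $i\in T_2$, and so on. After stage
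$j$, the following will hold whatever the remaining data are:
\begin{itemize}
\item the first $j$ systems are nonsingular, and their solutions do not depend
on the remaining data;
\item the rows of $W_j$ indexed by $T_1\cup\dots\cup T_j$ vanish.
\end{itemize}

Assume this for $j-1$. Put $J=T_1\cup\dots\cup T_{j-1}$ and $\ell=\ell_{j-1}$.
The factors of $W_{j-1}$ read only coordinates in $J$. Hence
\begin{equation}\label{eq:diag}
W_{j-1}e_i=\lambda_i^{\ell}e_i\qquad(i\notin J).
\end{equation}
Apply these factors in turn to $X(0)=B$. This gives $X(t+1)=AX(t)+BU(t)$ and
$X(\ell)=W_{j-1}B$, where $U(t)\in\R^{m\times m}$ is determined by the rows of
$X(t)$ in $J$. Since $A$ is diagonal, those rows, and hence all $U(t)$, depend
only on the data already chosen. Row $i$ of $W_{j-1}B$ is therefore
\[
B_i\,Q(\lambda_i),\qquad Q(z)=z^\ell I+\sum_{t<\ell}z^{\ell-1-t}U(t),
\]
where the matrix polynomial $Q$ is already fixed and $\det Q\not\equiv0$.

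Choose distinct positive $\lambda_i$, $i\in T_j$, that are not roots of
$\det Q$. By choosing the rows $B_i$, we can now prescribe the rows $T_j$ of
$W_{j-1}B$ freely. For the row type, make them all equal to $1$. For the column
type, make the $T_j\times V_j$ submatrix the identity.

Put $\mu_i=\lambda_i^{\ell+1}$ and $\Lambda=\Diag(\mu_i:i\in T_j)$. Order the
coordinates as $J$, $T_j$ and the rest. By the induction hypothesis and
\eqref{eq:diag}, $P=W_{j-1}A_{S_j}$ is block lower triangular. Its first block
row vanishes, and its last diagonal block is diagonal with entries $\mu_i>0$.
Its middle block is $\Lambda+\mathbf 1\theta^\top$ for the row type, and
$\Lambda+\theta\mathbf 1^\top$ for the column type. Indexing $\theta$ by $T_j$,
we obtain in both cases
\[
\det(zI-P)=z^{\delta}\,\psi_\theta(z)\,\omega(z),\qquad
\psi_\theta(z)=\prod_{i\in T_j}(z-\mu_i)
-\sum_{i\in T_j}\theta_i\prod_{l\in T_j\setminus\{i\}}(z-\mu_l),
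\]
where $\omega(0)\ne0$. Line 3 is thus equivalent to $\psi_\theta(z)=z^{d_j}$.
The $\mu_i$, $i\in T_j$, are distinct, so Lagrange interpolation gives exactly
one solution $\theta$, and it does not depend on the remaining data. A square
linear system with exactly one solution is nonsingular.

For this $\theta$, the $d_j$th power of the middle block is zero. The columns of
$W_{j-1}$ vanish on $J$, so the columns of $W_j=P^{d_j}W_{j-1}$ vanish on
$J\cup T_j$. This completes the induction. \qed

\subsection{Proof of Theorems \ref{thm:any} and \ref{thm:count}}
\emph{Existence.} If $\cF$ covers $[n]$, choose members $S_1,\dots,S_h$ that
cover $[n]$, each adding at least one new coordinate. Apply Proposition
\ref{prop:generic} to this configuration of row type. There are finitely many
families, so the union of their exceptional sets is null. If $|E|\ge n$, keep
$n$ entries of $E$, group them by columns, and apply Proposition
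\ref{prop:generic} to this configuration of column type.

\emph{Impossibility.} Fix $B$, a set $E$ with $|E|<n$, and a word $w$ of length
$\ell$ over arbitrary subsets of $[n]$. Consider
\[
\mathcal Z=\{(A,G)\in\mathbb C^{n\times n}\times\mathbb C^{E}:\Phi(w)=0\}.
\]
The entries of $\Phi(w)$ are homogeneous polynomials in $(A,G)$. Each
irreducible component $\mathcal Z'$ of $\mathcal Z$ is therefore a cone, and
contains the origin. Let $\mathcal D$ be the $n$-dimensional subspace on which
$A$ is diagonal and $G=0$. On $\mathcal D$ we have $\Phi(w)=A^\ell$, so
$\mathcal Z'\cap\mathcal D=\{0\}$.

If two irreducible varieties in $\mathbb C^N$ have dimensions $a$ and $b$, every
component of their intersection has dimension at least $a+b-N$
\cite[Proposition I.7.1]{hartshorne}. Hence
\[
\dim\mathcal Z'\le n^2+|E|-n<n^2 .
\]
The projection of $\mathcal Z$ onto the matrices $A$ thus lies in the zero set
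of a nonzero polynomial. The real points of that set form a null set. Taking
the union over the countably many words proves item 2 of Theorem
\ref{thm:count}.

Finally, let $m=1$, and suppose that $\cF$ does not cover $[n]$. Then fewer than
$n$ entries of $G$ occur in the matrices $A_S$, $S\in\cF$. The statement just
proved and Fubini's theorem give the last claim of Theorem \ref{thm:any}. \qed

\subsection{On the complexity of the Algorithms}
Each algorithm makes at most $n$ passes. A pass consists of $O(n)$ matrix
products, rank computations and linear solves, so the number of arithmetic
operations is polynomial in $n$ and $m$. Rational data give rational gains. The
word is stored through its recursive definition and need not be expanded. We
make no claim about bit complexity or numerical conditioning.

\section{Appendix B}
\subsection{Plants that defeat round robin: proof of Proposition \ref{prop:rr}}
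For $F\in\R^{n\times n}$, vectors $b,c_1,\dots,c_n\in\R^n$ and real
$g_1,\dots,g_n$, let
\[
\Psi=(F+g_nbc_n^\top)\cdots(F+g_1bc_1^\top).
\]
The polynomial $\det(zI-\Psi)$ is affine in each $g_t$. Write
$g_t=\sigma_t/\tau_t$ with $\sigma_t^2+\tau_t^2=1$. Then
\[
\chi(z)=\tau_1\cdots\tau_n\det(zI-\Psi)
\]
is polynomial in the data and in $(\sigma_t,\tau_t)_{t\in[n]}$. It extends to
the whole compact torus of these variables, including points where some
$\tau_t=0$.

First take $Fx=(x_2,\dots,x_n,x_1)^\top$, $b=e_n$, and $c_t=e_1-e_2/2$ for all
$t$. Then $y=\Psi x$ is given by
\[
y_t=(1+g_t)x_t-\tfrac12g_tx_{t+1}\quad(t<n),\qquad
y_n+\tfrac12g_ny_1=(1+g_n)x_n .
\]
Write this as $Ly=Rx$, where $\det L=1$. The matrix $zL-R$ has diagonal entries
$z-1-g_t$, superdiagonal entries $g_t/2$, and the entry $zg_n/2$ in position
$(n,1)$. Expanding its determinant gives
\[
\chi(z)=f(z)-2^{-n}f(1)\,z,\qquad
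f(z)=\prod_{t=1}^n\big(\tau_t(z-1)-\sigma_t\big).
\]
At every point of the torus, $f$ is a nonzero polynomial without nonreal roots.
Suppose that $\chi(z)=\gamma z^n$ for some real $\gamma$, possibly zero.
Evaluation at $z=1$ gives $\gamma=(1-2^{-n})f(1)$, and so
\[
f(z)=2^{-n}f(1)\,z\,\big((2^n-1)z^{n-1}+1\big).
\]
For $n\ge3$, the right side is either zero or has a nonreal root. This is a
contradiction. Hence the coefficients of $1,z,\dots,z^{n-1}$ in $\chi$ have no
common zero on the torus.

By compactness, there are $\varepsilon>0$ and open neighborhoods $\mathcal N$ of
this $(F,b)$ and $\mathcal C$ of $e_1-e_2/2$ with the following property. For
all $(F,b)\in\mathcal N$, all $c_1,\dots,c_n\in\mathcal C$ and all gains, one of
these coefficients has modulus at least $\varepsilon$. Since
$|\tau_1\cdots\tau_n|\le1$, the same holds for $\det(zI-\Psi)$. Its coefficients
are, up to sign, elementary symmetric functions of the eigenvalues. So
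$\rho(\Psi)\ge\eta$ for some $\eta>0$ that depends only on $n$ and
$\varepsilon$.

Choose linearly independent $c_1,\dots,c_n\in\mathcal C$, and let $C$ have rows
$c_i^\top$. Choose $\kappa>0$ with $\kappa^n\eta>1$. The pairs
$(A,B)=(\kappa CFC^{-1},Cb)$ with $(F,b)\in\mathcal N$ form a nonempty open set,
and for them
\[
A_i=\kappa\,C\big(F+\kappa^{-1}G_{1i}\,bc_i^\top\big)C^{-1}.
\]
The bound on $\rho(\Psi)$ applies to the vectors $c_i$ in any order. Therefore
$\rho(A_{i_n}\cdots A_{i_1})\ge\kappa^n\eta>1$. \qed

\end{document}
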